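# A Stopping Rule with the Optimal Leading Constant for Clipped SPSA on Quadratic Problems

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study how many iterations of simultaneous perturbation stochastic approximation (SPSA) are needed to locate the minimizer of a strongly convex quadratic function of $n$ variables. The error must be at most $\alpha$ times the unknown initial error plus $\beta$, with probability $1-\gamma$. The perturbation size is $(n+k)^{-1/6}$, bounds on the Hessian are known, and the noise is independent and centered with a known variance bound. We show that a clipped and batched form of SPSA may be stopped after $\max\{C(n\log(1/\alpha)+\log(1/\gamma)),(1+\nu)\tau^*\}$ iterations. Here $\tau^*$ is an explicit function of a chi-square quantile, $\nu>0$ is arbitrarily small, and $C$ depends only on $\nu$ and the Hessian bounds. As $\alpha\to0$, no method using the same difference quotients can improve on $\tau^*$, even by a constant factor and even under Gaussian noise. Both bounds are uniform in the dimension and the confidence level.**

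## I. INTRODUCTION

Simultaneous perturbation stochastic approximation (SPSA) [1] minimizes an unknown function using two noisy measurements per iteration, whatever the number $n$ of variables. The measurements give a difference quotient along a random sign vector, and the candidate solution is moved along that vector. Since each measurement may be an experiment or a simulation, one would like to know in advance how many are required.

Wada and Fujisaki [2] gave such a number for quadratic functions with Hessian between $I/2$ and $I$, under i.i.d. noise of variance $\sigma^2$. Their theorem states that the current candidate $\hat x$ satisfies

$$\mathsf P\big(\|\hat x-x^*\|\le\alpha\|x_1-x^*\|+\beta\big)\ge1-\gamma \tag{1}$$

for every initial point $x_1$, once the iteration index reaches

$$\max\left\{\frac{n+1}{\alpha^2}\Big(1+\sqrt{\frac{\mathrm e n}{\gamma}}\Big),\ 2\Big(\frac{6\mathrm e\,n\sigma^2}{\beta^2\gamma}\Big)^{3/2}\right\}-n. \tag{2}$$

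Mean square versions appear in [3].

This paper asks for the smallest number of iterations that can guarantee (1). We keep the measurements of [2], assume no more about the noise, and change only the update. The first term of (2) then becomes $O(n\log(1/\alpha)+\log(1/\gamma))$. The second becomes $(4\sigma^2q/(3\beta^2))^{3/2}$, up to a factor arbitrarily close to one, where $q\le2n+3\log(1/\gamma)$ is a chi-square quantile. As $\alpha\to0$, this second term is optimal, including its constant, among all methods that observe the same difference quotients. A change of update is necessary, since the original recursion needs a number of iterations polynomial in $1/\alpha$ and $1/\gamma$.

For fixed $n$, $\gamma$ and noise distribution, our constant is the one suggested by asymptotic normality [1] with the best gain. What we add is a finite-time guarantee that is uniform in all three. The closest finite-time results known to us are the following.

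- Ye [4] obtained the order $n\log(1/\alpha)+\log(1/\gamma)$ with exact function values. The stochastic results in [4], [5] assume bounded or sub-Gaussian noise and use the same sample in both measurements. Our first term has the noise-free order although the noise has only two moments.
- Clipped stochastic gradient methods have logarithmic dependence on $1/\gamma$ under finite variance [6] and nearly sub-Gaussian rates [7], but these bounds do not give the optimal constant. Gaussian constants under finite variance are known for mean estimation in dimension one [8] and in very high dimension [9].
- Optimal expected errors for quadratic functions are given in [10], [11], where the measurement points can be chosen freely in a bounded domain.
- Data-dependent stopping rules for stochastic gradient methods are developed in [12]. In our setting, such rules cannot reduce the worst-case leading term as $\alpha,\gamma\to0$.

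The procedure is assembled from known devices. Clipping a residual and estimating its scale from the clipped squares is due to Huber [13], and SPSA with a limited update was studied in [14]. Lyapunov functions that couple the error with an adaptive scale are used in [15]. Selecting a central candidate goes back to [16], and geometrically growing batches appear in [17]. That an independent symmetric perturbation removes the bias of the noise was exploited in [18].

Section II states the results, and Sections III and IV prove them. Section V returns to the unmodified recursion, Section VI evaluates the bounds, and Section VII concludes. The Appendix contains two lemmas on the chi-square distribution.

## II. PROBLEM FORMULATION AND MAIN RESULT

The unknown objective function is

$$f(x)=\tfrac12x^{\mathrm T}Hx+h^{\mathrm T}x+d,\qquad \mu I\preceq H\preceq I,$$

with minimizer $x^*$ and known $\mu\in(0,1/2]$. The setting of [2] is $\mu=1/2$. General bounds $\mu I\preceq H\preceq\eta I$ reduce to ours on dividing the measurements by $\max\{\eta,2\mu\}$. The norm $\|\cdot\|$ is Euclidean.

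Iteration $k$, performed at a point $x$, takes the measurements $y_k^\pm=f(x\pm c_k\delta_k)+\varepsilon_k^\pm$, where $c_k=(n+k)^{-1/6}$ and $\delta_k$ is uniform on $\{-1,1\}^n$. All $\delta_k$ and $\varepsilon_k^\pm$ are independent. Each $\varepsilon_k^\pm$ has mean zero and variance at most $\sigma^2$, where $\sigma>0$ is known. The difference quotient is

$$z_k=\frac{y_k^+-y_k^-}{2c_k}=\delta_k^{\mathrm T}H(x-x^*)+w_k,\qquad \mathsf E[w_k^2]\le\frac{\sigma^2}{2c_k^2}, \tag{3}$$

where $w_k=(\varepsilon_k^+-\varepsilon_k^-)/(2c_k)$.

Throughout, $\alpha\in(0,1/2]$, $\beta>0$ and $\gamma\in(0,1/8]$. Let $G(t)=\mathsf P(\chi_n^2>t)$, define $q$ by $G(q)=\gamma$, and put

$$\tau^*\doteq\left(\frac{\sigma^2q}{3\mu^2\beta^2}\right)^{3/2}. \tag{4}$$

We now describe the procedure. Given a number $K$ of iterations and $\nu\in(0,1)$, set

$$\theta=(\nu/20)^{3/2},\quad m=\lceil\theta K\rceil,\quad N=K/q,\quad A=N^{1/24},\quad\lambda=1-\mu,$$

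$$a=\frac1{2n},\quad p=\frac\mu8,\quad s=\frac\sigma{c_K},\quad r_0=\frac{40s}p,\quad W=\sum_{k=3m+1}^{K-m}c_k^2.$$

Let $B$ be the least integer with $\lambda^B\le N^{-2/3}$, and let $\psi_r(z)=\max\{-r,\min\{z,r\}\}$. A *scale estimate at $x$* performs $m$ iterations at $x$ and returns $r_0$ plus the $\lceil m/16\rceil$-th largest of the values $|z_k|$.

*Step 1.* Compute a scale estimate $r$ at $x_1$.

*Step 2.* Starting from $(x_1,r)$, perform $m$ iterations of the simultaneous updates

$$x\leftarrow x-a\,\psi_r(z_k)\delta_k,\qquad r\leftarrow r+a\Big(\frac{\psi_r(z_k)^2}{r}-p(r-r_0)\Big). \tag{5}$$

Consider the $m$ points at which these iterations were performed, counted with multiplicity. Among the closed balls centered at one of them and containing more than half of them, take one of least radius. Call its center $\bar x$.

*Step 3.* Compute a scale estimate $\rho$ at $\bar x$.

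*Step 4.* Start from $x=\bar x$. For $j=B-1,\dots,0$, let $\mathcal B_j$ be the shortest run of the next unused indices with $W_j\doteq\sum_{k\in\mathcal B_j}c_k^2\ge\mu\lambda^jW$. Perform these iterations at $x$, and then set

$$x\leftarrow x-\sum_{k\in\mathcal B_j}\omega_k\,\psi_{A\rho}(z_k)\delta_k,\qquad\omega_k=c_k^2/W_j. \tag{6}$$

The output $\hat x$ is the final point.

*Theorem 1:* For every $\mu\in(0,1/2]$ and $\nu\in(0,1)$ there is a constant $C_0(\mu,\nu)$ with the following property. If

$$K\ge\max\{\tau_1,\tau_2\},\qquad \tau_1\doteq C_0\Big(n\log\frac1\alpha+\log\frac1\gamma\Big),\qquad\tau_2\doteq(1+\nu)\tau^*, \tag{7}$$

then the procedure uses at most $K$ iterations, and $\hat x$ satisfies (1) for every $x_1\in\mathbb R^n$ and every objective function and noise described above.

For the converse, a *difference method* is any possibly randomized rule that observes the pairs $(\delta_k,z_k)$ and uses them to choose its measurement centers and its output. We call it *valid* if (1) holds for every $f$ above when the noise is $\mathcal N(0,\sigma^2)$.

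*Theorem 2:* Consider a valid difference method.

(i) If it uses at most $K$ iterations, then
$$K\ge\big(1-8\sqrt{\alpha\log(8/\alpha)}\big)\tau^*.$$

(ii) Suppose that it stops at an almost surely finite, data-dependent time $T$. Let $\nu\in(0,1)$, and let $\alpha$ and $\gamma$ be below a positive threshold depending only on $\nu$. Then $\mathsf P(T>(1-\nu)\tau^*)\ge1-\nu$ for some $f$.

(iii) If $n\ge2$ and it uses at most $K$ iterations, then $K\ge\max\{n/2,\log_2(1/(2\gamma))\}$.

Parts (i) and (ii) remain true if the method knows $H$ and chooses each $\delta_k$ adaptively subject to $\|\delta_k\|^2\le n$.

Let $K^*$ be the least number of iterations with which some difference method guarantees (1) for all the objective functions and noises above. Theorem 1 and Theorem 2(i) give the following.

*Corollary 1:* Fix $\mu$. Along every sequence of parameters $(n,\alpha,\beta,\gamma,\sigma)$ with $\alpha\to0$ and $n\log(1/\alpha)+\log(1/\gamma)=o(\tau^*)$, we have $K^*/\tau^*\to1$.

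In this regime, heavy tails and ignorance of $H$ cost nothing to first order in the worst case. The regime is not limited to small $\beta$. For example, it includes fixed $\sigma/\beta$ with $n\to\infty$, $\alpha=1/n$ and arbitrary $\gamma$.

*Remark 1:* For fixed $\alpha\le10^{-3}$ and $\mu$, parts (i) and (iii) show that (7) has the optimal order for all $n\ge2$, $\beta$, $\gamma$ and $\sigma$. We do not address whether the factor $\log(1/\alpha)$ is necessary. The lower bounds concern the prescribed sizes $c_k$, since larger perturbations would reduce the noise in (3).

## III. PROOF OF THEOREM 1

In this section, $c$ and $C$ are positive constants depending only on $\mu$ and $\nu$. By Lemma 4(a) in the Appendix,

$$n\le q,\qquad \mathrm e^{-2q}\le\gamma,\qquad N\ge C_0/3.$$

By the choice of $C_0$, we may therefore assume that $N$ exceeds any given constant. In particular, $n\le\theta K$ and $m\le2\theta K$.

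At a point $x$, write $e=x-x^*$, $g=He$ and $u=\delta^{\mathrm T}g=\|g\|\xi$. If $g=0$, let $\xi$ be the first entry of $\delta$. The normalized sign sum $\xi$ is symmetric and satisfies

$$\mathsf E[\xi^2]=1,\qquad\mathsf E[\xi^4]\le3,\qquad\mathsf E[\mathrm e^{t\xi}]\le\mathrm e^{t^2/2}. \tag{8}$$

Also, $\mathsf E[w_k^2]\le s^2$ for $k\le K$. The concentration inequalities used below are standard; see, e.g., [21].

We first examine the scale estimate.

*Lemma 1:* With probability at least $1-2\mathrm e^{-m/512}$, the scale estimate at $x$ lies between $\max\{r_0,\|g\|/2\}$ and $6\|g\|+2r_0$.

*Proof:* If $g\ne0$, the Paley–Zygmund inequality and (8) give $\mathsf P(|u|>\|g\|/2)\ge3/16$. Since $u$ is symmetric and independent of $w_k$, it follows that $\mathsf P(|z_k|>\|g\|/2)\ge3/32$. Chebyshev's inequality gives $\mathsf P(|z_k|>6(\|g\|+s))\le1/32$. Apply Hoeffding's inequality to the two counts, with deviation $m/32$, and use $6s\le r_0$. ■

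Next we show that Step 2 removes the initial error. The argument bounds the fraction of time spent far from $x^*$, which is what keeps $n\log(1/\alpha)$ and $\log(1/\gamma)$ additive.

*Lemma 2:* Suppose that the result of Step 1 satisfies the bounds of Lemma 1. If $C_0$ is large enough, then with conditional probability at least $1-\mathrm e^{-cm}$,

$$\|\bar x-x^*\|\le C(\alpha\|x_1-x^*\|+s).$$

*Proof:* Put

$$F=e^{\mathrm T}He,\qquad U=r+F/r.$$

Then $\mu F\le\|g\|^2\le F$ and $U\ge2\sqrt F$. The recursion (5) preserves $r\ge r_0$.

*One iteration:* Condition on the past and mark updated quantities by $+$. Write $\psi=\psi_r(z)$, $y=\psi^2/r^2\in[0,1]$ and $t=a(y-p)$. We have

$$r^+=r(1+t)+40as,\qquad F^+=F-2a\psi u+a^2\psi^2\delta^{\mathrm T}H\delta.$$

Since $\psi z\ge\psi^2$, we have $\psi u\ge\psi^2-r|w|$. Together with $a\,\delta^{\mathrm T}H\delta\le1/2$, this gives

$$0\le F^+\le F-\tfrac32ar^2y+2ar|w|.$$

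Divide by $r(1+t)\le r^+$, use $2/3\le(1+t)^{-1}\le3/2$, and add $r^+$. The terms $\pm ary$ cancel, leaving

$$U^+\le(1-ap)r+\frac{F}{r(1+t)}+40as+3a|w|. \tag{9}$$

The function $(1+t)^{-1}$ is convex in $y$. Checking $y=0$ and $y=1$ gives

$$(1+t)^{-1}\le1+1.1ap-\tfrac23ay. \tag{10}$$

Suppose first that $F\ge r^2/2$, so that $\|g\|^2\ge4pr^2$. We use $|\psi_r(z)^2-\psi_r(u)^2|\le2r|w|$ and $\min\{v,1\}\ge v-v^2/4$ to obtain

$$\mathsf E[y]\ge\mathsf E[\min\{4p\xi^2,1\}]-2s/r\ge4p-12p^2-p/20\ge3.2p,$$

where the last step uses $p\le1/16$. Hence $\mathsf E[(1+t)^{-1}]\le1-ap$ by (10). If instead $F<r^2/2$, then $-pr+1.1pF/r\le-0.3pU$. In both cases, (9) and (10) yield

$$\mathsf E[U^+-U]\le a(43s-pU/4). \tag{11}$$

Furthermore, $|r^+-r|\le ar$, $|F^+-F|\le2ar|u|+ar^2/2$ and $2\|g\|\le U$. These imply

$$|U^+-U|\le2aU(1+|\xi|). \tag{12}$$

*The whole run:* Denote the successive values of $U$ by $U_1,\dots,U_{m+1}$, and set

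$$R=\alpha U_1+3000s/p,\qquad X_i=\frac{U_{i+1}-U_i}{a(U_i+R)}.$$

Since $\log(1+v)\le v$,

$$\sum_{i=1}^mX_i\ge\frac1a\log\frac{U_{m+1}+R}{U_1+R}\ge-2n\log(1+1/\alpha)\ge-\frac{pm}{64}$$

when $C_0$ is large. By (11), the conditional mean $\bar X_i$ of $X_i$ satisfies

$$\bar X_i\le\frac p{64}-\frac p4\,\frac{U_i}{U_i+R}.$$

By (8) and (12), the differences $X_i-\bar X_i$ are conditionally sub-Gaussian with an absolute constant. Their sum is thus at most $pm/64$ with probability at least $1-\mathrm e^{-cm}$. On this event,

$$\sum_{i=1}^m\frac{U_i}{U_i+R}\le\frac{3m}{16}.$$

At least $5m/8$ of the points therefore have $U_i\le R$, and these points lie within $R'=R/(2\sqrt\mu)$ of $x^*$.

The ball selected in Step 2 then has radius at most $2R'$ and contains one of these points. Hence $\|\bar x-x^*\|\le3R'$. Finally, the bounds of Lemma 1 give $U_1\le C(\|x_1-x^*\|+s)$. ■

The leading constant comes from Step 4. Let $\kappa=\kappa(\theta)$ be the constant of Lemma 5 in the Appendix.

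*Lemma 3:* For large $N$, Step 4 ends by iteration $K$. Suppose that $\rho\ge s$ and $\|\bar x-x^*\|\le2\rho/\mu$. Then, conditionally on Steps 1–3,

$$\|\hat x-x^*\|\le\sqrt{\frac{(1+\theta)\sigma^2q}{2\mu^2W}}+\frac{C\rho}{\sqrt{AN}} \tag{13}$$

except with probability at most $(1-\kappa)\gamma+3B\mathrm e^{-Aq}$.

*Proof:* For $k\ge m$ we have $c_k^2\le\theta^{-1/3}c_K^2$. Since $B\le C\log N$ and $m\ge\theta N$,

$$\sum_jW_j\le W+B\theta^{-1/3}c_K^2\le W+mc_K^2\le\sum_{k=3m+1}^Kc_k^2.$$

This proves the first claim. Put $m_j=\lambda^jK$. From $W\ge Kc_K^2/2$ and the definition of $B$,

$$m_j\ge A^8q,\qquad\sum_{k\in\mathcal B_j}\omega_k=1,\qquad\max_{k\in\mathcal B_j}\omega_k\le\frac C{m_j},\qquad\frac{\sigma^2}{2W_j}\le\frac{C\rho^2}{m_j}. \tag{14}$$

Write $\psi=\psi_{A\rho}$. Let $e^{(j+1)}$ and $e^{(j)}$ be the errors before and after batch $j$. Within this batch, put $g=He^{(j+1)}$, $u_k=\delta_k^{\mathrm T}g$ and $D_k=\psi(u_k+w_k)-\psi(w_k)$. Then (6) becomes

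$$e^{(j)}=(I-H)e^{(j+1)}-\zeta_j-\Delta_j, \tag{15}$$

$$\zeta_j=\sum_{k\in\mathcal B_j}\omega_k\psi(w_k)\delta_k,\qquad\Delta_j=\sum_{k\in\mathcal B_j}\omega_kD_k\delta_k-g.$$

We prove three estimates for each batch. For large $N$, each fails with probability at most $\mathrm e^{-Aq}$.

*Variance:* Let $v_j=\sum_{k\in\mathcal B_j}\omega_k^2\psi(w_k)^2$. By (3), $\mathsf E[v_j]\le\sigma^2/(2W_j)$. The squared ranges of the summands add up to at most $CA^4\rho^4/m_j^3$. Hoeffding's inequality gives

$$v_j\le\frac{\sigma^2}{2W_j}+\frac{\rho^2}{Am_j} \tag{16}$$

except with probability $\exp(-cm_j/A^6)\le\exp(-cA^2q)$.

*Noise:* Given all the $w_k$, the vector $\zeta_j$ is a sum of fixed vectors with independent signs, with covariance $v_jI$. Inequality (23) in the Appendix, with $t=1/4$, gives

$$\|\zeta_j\|^2\le8Aq\,v_j \tag{17}$$

except with probability $2^{n/2}\mathrm e^{-2Aq}$.

*Remainder:* Condition on the preceding batches. We have $|D_k|\le|u_k|$ and

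$$|D_k-u_k|\le|u_k|\,\mathbf 1\{|u_k|+|w_k|>A\rho\}\le\frac{|u_k|(|u_k|+|w_k|)}{A\rho}.$$

Since $\mathsf E[u_k\delta_k]=g$, testing against unit vectors and using (8) gives

$$\|\mathsf E[\Delta_j]\|\le\frac{\|g\|(2\|g\|+s)}{A\rho}.$$

For a unit vector $b$, the variables $D_kb^{\mathrm T}\delta_k$ are independent. Each is dominated by a product of two sub-Gaussian variables, so its sub-exponential norm is at most $C\|g\|$. By Bernstein's inequality and (14), $b^{\mathrm T}(\Delta_j-\mathsf E[\Delta_j])$ exceeds $\|g\|/A$ with probability at most $2\exp(-cm_j/A^2)$. A union bound over a $1/2$-net of the sphere with at most $5^n$ points gives

$$\|\Delta_j\|\le\frac{\|g\|}A\Big(2+\frac{2\|g\|+s}\rho\Big) \tag{18}$$

except with probability $2\cdot5^n\exp(-cA^6q)$.

*Linearization:* Suppose that (16)–(18) hold for all $j$. If $\|e^{(j+1)}\|\le2\rho/\mu$, then $\|\Delta_j\|\le(C/A)\|e^{(j+1)}\|$. We have $\|I-H\|\le\lambda$, and $\lambda+C/A\le\lambda^{7/8}$ for large $N$. Hence

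$$\|e^{(j)}\|\le\lambda^{7/8}\|e^{(j+1)}\|+C\rho\sqrt{A/N}\,\lambda^{-j/2}.$$

The last term is at most $C\rho A^{-7/2}$, so the bound $2\rho/\mu$ passes from $e^{(B)}$ to every $e^{(j)}$. Solving the recursion and using $\lambda^{7B/8}\le N^{-7/12}$, we obtain

$$\lambda^j\|e^{(j)}\|\le C\rho\big(N^{-7/12}\lambda^{j/8}+\sqrt{A/N}\,\lambda^{j/2}\big).$$

Put $S=\sum_j(I-H)^j\zeta_j$. By (15),

$$\|e^{(0)}+S\|\le\lambda^B\|e^{(B)}\|+\frac CA\sum_j\lambda^j\|e^{(j+1)}\|\le\frac{C\rho}{\sqrt{AN}}. \tag{19}$$

*Leading term:* Condition only on Steps 1–3 and on all the $w_k$. This determines whether (16) holds for all $j$; suppose that it does. The entries of the $\delta_k$ in Step 4 are still independent signs. Thus $S$ is a signed sum of fixed vectors, each of norm at most $CA\rho/K$. Its covariance satisfies

$$\sum_jv_j(I-H)^{2j}\preceq VI,\qquad V\doteq\frac{\sigma^2}{2\mu^2W}+\frac{\rho^2}{\mu AK},$$

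because $W_j\ge\mu\lambda^jW$ and $\sum_j\lambda^j\le1/\mu$.

After division by $\sqrt V$, the vectors have norm at most $CA^{3/2}/\sqrt N$, which is below $\kappa$ for large $N$. Lemma 5 gives $\|S\|^2\le(1+\theta)qV$ except with probability $(1-\kappa)\gamma$. Together with (19) and a union bound, this proves (13). ■

We can now prove Theorem 1. Apply Lemma 1 in Steps 1 and 3, and Lemmas 2 and 3 in Steps 2 and 4. The hypotheses of Lemma 3 follow from Lemma 1 and $\|e\|\le\|g\|/\mu$. Since $m\ge\theta Nq$, the total failure probability for large $N$ is at most

$$(1-\kappa)\gamma+(3B+5)\mathrm e^{-Aq}\le\big(1-\kappa+(3B+5)\mathrm e^{2-A}\big)\gamma\le\gamma.$$

Outside the failure event, (13) holds and $\rho\le C(\alpha\|x_1-x^*\|+s)$. Comparison with an integral gives

$$W\ge\tfrac32K^{2/3}\big(1-2\theta-(8\theta)^{2/3}\big).$$

With our choice of $\theta$, this implies $(1+\theta)/(2W)\le(1+\nu/3)/(3K^{2/3})$. Also, $s/\sqrt N\le2\sigma\sqrt q\,K^{-1/3}$. Substituting in (13) and using (4), we find

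$$\|\hat x-x^*\|\le\frac{C\alpha}{\sqrt A}\|x_1-x^*\|+\Big(\sqrt{1+\nu/3}+\frac C{\sqrt A}\Big)\beta\Big(\frac{\tau^*}K\Big)^{1/3}.$$

We have $K\ge(1+\nu)\tau^*$ and $\sqrt{1+\nu/3}<(1+\nu)^{1/3}$. Hence (1) holds when $C_0$, and with it $A$, is large enough. ■

## IV. PROOF OF THEOREM 2

Parts (i) and (ii) use a Bayesian argument in the spirit of Stein and Wald [20]. Take $H=\mu I$, and draw $x^*$ from $\mathcal N(x_1,R^2I)$ with $R^2=\beta^2/(\alpha q)$. The choices of the method, including its decision to stop, depend only on its observations and its own randomness. The posterior distribution of $x^*$ at time $T$ is therefore Gaussian, with precision matrix

$$P=R^{-2}I+\frac{2\mu^2}{\sigma^2}\sum_{k\le T}c_k^2\delta_k\delta_k^{\mathrm T}.$$

Since $\|\delta_k\|^2\le n$ and $\sum_{k\le T}c_k^2\le\frac32T^{2/3}$,

$$(\det P)^{1/n}\le\frac{\operatorname{trace}P}n\le\frac q{\beta^2}\big(\alpha+(T/\tau^*)^{2/3}\big).$$

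In coordinates in which the posterior is standard, a ball of radius $b$ becomes a set with the volume of a ball of radius $b(\det P)^{1/(2n)}$. Among sets of a given volume, the centered ball has the largest standard Gaussian measure. Hence the posterior probability of $\|\hat x-x^*\|>b$ is at least $G(b^2(\det P)^{1/n})$.

Put $M=4\log(8/\alpha)$ and $b=\beta(1+\sqrt{\alpha M})$. Under the prior, $\alpha\|x_1-x^*\|+\beta$ exceeds $b$ with probability $G(Mq)$. Validity therefore implies

$$\mathsf E\Big[G\Big(q(1+\sqrt{\alpha M})^2\big(\alpha+(T/\tau^*)^{2/3}\big)\Big)\Big]\le\gamma+G(Mq). \tag{20}$$

*Part (i):* By Lemma 4(c), the right-hand side of (20) is at most $G((1-\alpha)q)$. If $T\le K$, it follows that

$$(K/\tau^*)^{2/3}\ge\frac{1-\alpha}{(1+\sqrt{\alpha M})^2}-\alpha\ge1-2\alpha-2\sqrt{\alpha M}\ge1-5\sqrt{\alpha\log(8/\alpha)}.$$

If the last expression is negative, the claim is trivial. Otherwise it follows from Bernoulli's inequality.

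*Part (ii):* Put $t=(1-\nu/2)q$. For small $\alpha$, the argument of $G$ on the left of (20) is at most $t$ whenever $T\le(1-\nu)\tau^*$. Since $G(Mq)\le\gamma$,

$$\mathsf P(T\le(1-\nu)\tau^*)\le2\gamma/G(t).$$

If $t\le n$, this is at most $8\gamma$ by Lemma 4(a). Suppose that $t>n$. We have $q\ge(1+\nu/2)t$ and $t\ge\frac14\log(1/\gamma)$. For small $\gamma$, Lemma 4(b) then gives

$$\gamma/G(t)\le5(t+1)\mathrm e^{-\nu^2t/48}.$$

In both cases the bound tends to zero with $\gamma$, uniformly in $n$. It holds on average over the prior, and so it holds for some $x^*$.

*Part (iii):* Take $H=I$. With probability $2^{-K}$, the first two entries of every $\delta_k$ agree. On this event, the two problems $x^*=x_1\pm R(1,-1,0,\dots,0)^{\mathrm T}$ give identical observations. For large $R$, no output is acceptable for both. Hence $2\gamma\ge2^{-K}$.

Now suppose that $K\le n/2$, and draw $x^*$ from $\mathcal N(x_1,R^2I)$. Let $v$ be the component of $x^*-x_1$ orthogonal to $\delta_1,\dots,\delta_K$. With probability at least $1/2$, we have $\|v\|\ge\|x^*-x_1\|/\sqrt2$. Replacing $v$ by $-v$ preserves the prior and the observations, and for at least one of the two signs the error is at least $\|v\|$. The error is thus at least $\|x^*-x_1\|/\sqrt2$ with probability at least $1/4$. Letting $R\to\infty$ contradicts (1). ■

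## V. SOME REMARKS

We return to the recursion of [2], namely $x_{k+1}=x_k-a_kz_k\delta_k$ with $a_k=(n+k)^{-1}$ and $\mu=1/2$. Even for this recursion, the order of the first term of (2) can be reduced.

*Proposition 1:* Let $\ell=\lceil\log(2/\gamma)\rceil$. The point $\hat x=x_K$ satisfies (1) whenever

$$n+K\ge\max\Big\{\frac{24(n+\ell+1)}{\alpha^2},\ \Big(\frac{6n\sigma^2}{\beta^2\gamma}\Big)^{3/2}\Big\}. \tag{21}$$

*Proof:* Write $x_k-x^*=e_k'+e_k''$, where $e_k'$ follows the noise-free recursion and $e_1''=0$.

Let $F_k=e_k'^{\mathrm T}He_k'$ and $b_k=a_k-na_k^2/2$. Expanding one update gives $F_{k+1}\le(1-b_k\xi_k^2)F_k$, where $\xi_k$ satisfies (8) conditionally on the past. In particular, $\mathsf E[\mathrm e^{-t\xi_k^2}]\le\mathrm e^{-t+3t^2/2}$ for $t\ge0$. Sum over $\ell<k<K$, so that $\sum b_k^2\le\sum a_k^2\le1/(n+\ell)$. By Chernoff's bound, with probability at least $1-\mathrm e^{-\ell}\ge1-\gamma/2$,

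$$\sum b_k\xi_k^2\ge\log\frac{n+K}{n+\ell+1}-\frac n{2(n+\ell)}-\sqrt{\frac{6\ell}{n+\ell}}\ge\log\frac{n+K}{n+\ell+1}-\sqrt6.$$

Since $F_k$ is nonincreasing and $2\mathrm e^{\sqrt6}<24$, this gives $\|e_K'\|\le\alpha\|x_1-x^*\|$.

The noise part satisfies

$$\mathsf E\|e_{k+1}''\|^2\le(1-a_k+na_k^2/4)\,\mathsf E\|e_k''\|^2+\tfrac12n\sigma^2(n+k)^{-5/3}.$$

Consequently,

$$\mathsf E\|e_K''\|^2\le\frac{\mathrm e^{1/4}n\sigma^2}{2(n+K)}\sum_{k<K}\frac{n+k+1}{(n+k)^{5/3}}\le\frac{3n\sigma^2}{(n+K)^{2/3}}.$$

By Markov's inequality, $\|e_K''\|\le\beta$ with probability at least $1-\gamma/2$. ■

The powers of $\alpha$ and $\gamma$ in (21) cannot be improved for this recursion, even when $n=1$. For $H=1/2$ and zero noise, $|x_K-x^*|^2\ge|x_1-x^*|^2/K$. Distant initial points therefore force $K\ge\alpha^{-2}$.

For $H=1$ and $x_1=x^*$, we have $x_K-x^*=-K^{-1}\sum_{k<K}w_k\delta_k$. Let $\gamma\le1/16$ and $K\ge2$. Let each noise variable take each of the values $\pm\sigma\sqrt{K/(4\gamma)}$ with probability $2\gamma/K$, and vanish otherwise. With probability at least $4\gamma(1-8\gamma)>\gamma$, exactly one of them is nonzero and its index satisfies $k+1\ge K/2$. The error then exceeds $\sigma K^{-1/3}/(5\sqrt\gamma)$, which forces

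$$K\ge\Big(\frac{\sigma^2}{25\beta^2\gamma}\Big)^{3/2}. \tag{22}$$

Thus no analysis of the unmodified recursion can give the logarithmic dependence in Theorem 1.

## VI. NUMERICAL EXAMPLES

We evaluate the noise terms at the values used in [2]: $n=4$, $\sigma=0.025$, $\mu=1/2$ and $\beta=0.01$. Here $G(t)=(1+t/2)\mathrm e^{-t/2}$.

| $\gamma$ | $q$ | Second term of (2) | Second term of (21) | $\tau^*$ |
|---|---|---|---|---|
| $10^{-2}$ | 13.28 | $1.6\times10^{7}$ | $1.8\times10^{6}$ | $1.2\times10^3$ |
| $10^{-4}$ | 23.51 | $1.6\times10^{10}$ | $1.8\times10^{9}$ | $2.7\times10^3$ |
| $10^{-6}$ | 33.38 | $1.6\times10^{13}$ | $1.8\times10^{12}$ | $4.6\times10^3$ |

The last column is not by itself a certified stopping time. Rule (7) also requires $K\ge\tau_1$, and the constant $C_0$ from our proof is large and has not been optimized. However, the three noise terms all scale as $\beta^{-3}$, while the first terms do not depend on $\beta$. The ratios between these columns are therefore the limiting savings as $\beta\to0$, up to the factor $1+\nu$.

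## VII. CONCLUDING REMARKS

For strongly convex quadratic problems with perturbation sizes $(n+k)^{-1/6}$, clipped and batched SPSA attains the guarantee (1) after $\max\{\tau_1,(1+\nu)\tau^*\}$ iterations, under independent centered noise with only a variance bound. When $\alpha\to0$ and the noise term dominates, $\tau^*$ is asymptotically the least number achievable from these difference quotients. A practical value of $C_0$ and an extension to nonquadratic functions are left for future work.

## APPENDIX

Let $\varphi$ be the density of $\chi_n^2$, and put $\Lambda(t)=(t/n)^{n/2}\mathrm e^{-(t-n)/2}$. Chernoff's bound gives $G(t)\le\Lambda(t)$ for $t\ge n$.

*Lemma 4:*

(a) $G(n)>1/4$, and $\max\{n,\frac12\log(1/\gamma)\}\le q\le2n+3\log(1/\gamma)$.

(b) If $0<\theta\le1$ and $t\ge\max\{n,2/\theta\}$, then $\Lambda((1+\theta)t)\le5(t+1)\mathrm e^{-\theta^2t/12}G(t)$.

(c) If $M=4\log(8/\alpha)$, then $\gamma+G(Mq)\le G((1-\alpha)q)$.

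*Proof:* (a) For $n=1$, $G(1)>0.31$. For $n\ge2$ the density is log-concave, and Grünbaum's inequality says that a log-concave variable exceeds its mean with probability at least $1/\mathrm e$. Hence $q\ge n$. Next, $\gamma\ge\mathsf P(\chi_1^2>q)\ge\mathrm e^{-2q}$ because $q\ge1$. The upper bound on $q$ follows from $G(t)\le3^{n/2}\mathrm e^{-t/3}$.

(b) Stirling's formula gives $\varphi(y)\ge\Lambda(y)/(5y)$. Since $\Lambda$ decreases on $[n,\infty)$, we have $G(t)\ge\Lambda(t+1)/(5(t+1))$. On $[(1+\theta/2)t,(1+\theta)t]$,

$$(\log\Lambda)'(y)=-\tfrac12(1-n/y)\le-\theta/6.$$

Integrate over this interval and use $t+1\le(1+\theta/2)t$.

(c) For $y\in[q-\alpha,q]$, we have $\varphi(y)/\varphi(q)\ge(1-\alpha/n)^{n/2}\ge1/2$. Thus

$$G((1-\alpha)q)\ge\gamma+\alpha\varphi(q)/2.$$

For $y\ge6q$, we have $\varphi(y)/\varphi(q)\le(y/q)^{q/2}\mathrm e^{-(y-q)/2}\le\mathrm e^{-y/4}$. Since $M\ge6$ and $q\ge1$, this gives $G(Mq)\le4\mathrm e^{-M/4}\varphi(q)=\alpha\varphi(q)/2$. ■

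Pinelis [19] compared tails of sign sums with chi-square tails up to a constant factor. The next lemma removes that factor when the summands are small, at the price of a slightly larger radius.

*Lemma 5:* For every $\theta\in(0,1]$ there is $\kappa\in(0,1/2]$, independent of $n$ and $\gamma$, with the following property. Let $S=\sum_i\pm v_i$ be a finite sum with independent uniform signs, where $v_i\in\mathbb R^n$, $\sum_iv_iv_i^{\mathrm T}\preceq I$ and $\|v_i\|\le\kappa$. Then

$$\mathsf P\big(\|S\|^2>(1+\theta)q\big)\le(1-\kappa)\gamma.$$

*Proof:* Let $Z$ be an independent standard Gaussian vector. For $0\le t<1/2$, the covariance condition alone gives

$$\mathsf E\big[\mathrm e^{t\|S\|^2}\big]=\mathsf E\big[\mathrm e^{\sqrt{2t}\,Z^{\mathrm T}S}\big]\le\mathsf E\big[\mathrm e^{t\|Z\|^2}\big]=(1-2t)^{-n/2}. \tag{23}$$

The probability in question is therefore at most $\Lambda((1+\theta)q)$. By Lemma 4(b), this is at most $\gamma/2$ once $q$ exceeds some $q_0=q_0(\theta)$.

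Suppose now that $q\le q_0$, so that $n\le q_0$. Choose a smooth function of $\|x\|^2/q$, with values in $[0,1]$, that vanishes below $1+\theta/2$ and equals one above $1+\theta$. Since $q\ge1$, its third directional derivatives in $x$ are bounded in terms of $\theta$ alone. Replace the signs one at a time by standard Gaussian variables, as in Lindeberg's method. The first two moments agree, so Taylor's formula gives

$$\mathsf P\big(\|S\|^2>(1+\theta)q\big)\le G((1+\theta/2)q)+C_\theta\sum_i\|v_i\|^3\le G((1+\theta/2)q)+C_\theta\kappa q_0.$$

The difference $G(q)-G((1+\theta/2)q)$ has a positive minimum over the compact set of pairs $(n,q)$ with $1\le n\le q\le q_0$. Choose $\kappa\le1/2$ so that $(C_\theta q_0+1)\kappa$ is below this minimum. The probability is then at most $\gamma-\kappa\le(1-\kappa)\gamma$. ■
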